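# The Price of Never Losing to SGD: Sharp Limits for Stochastic Mirror Descent on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an over-parametrized linear model, stochastic mirror descent (SMD) converges to the interpolant that minimizes its potential. Akhtiamov and Hassibi exhibited one Gaussian mixture on which stochastic gradient descent (SGD) generalizes better than $\ell_1$-SMD, and another on which the order is reversed. We ask how much of this trade-off a better potential can remove when the sample size and the dimension grow proportionally. We construct explicit potentials that are asymptotically never worse than SGD, whatever the difference of the class means, and strictly better at bounded signal strength unless its entries look Gaussian. No norm has this property. We then prove a lower bound for arbitrary strictly convex potentials. A potential that matches SGD on the dense model of Akhtiamov and Hassibi gains nothing, to first order, on rare features below an explicit amplitude, and its gain above that amplitude is limited by an explicit curve. Our potentials come arbitrarily close to the entire curve. In particular, no potential matches both SGD and $\ell_1$-SMD.

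## 1 Introduction

An over-parametrized model can fit its training data in many ways, and the training algorithm decides among them. For SMD (Nemirovski and Yudin, 1983) on a linear model, the chosen interpolant minimizes the potential, or mirror (Gunasekar et al., 2018; Azizan and Hassibi, 2019). The choice of mirror therefore affects the generalization error.

Akhtiamov and Hassibi (2023) computed this error for binary Gaussian mixtures. In their first model the class means differ slightly in every coordinate, and SGD beats $\ell_1$-SMD. In their second the means differ in one coordinate, and $\ell_1$-SMD wins. Their examples leave open whether this conflict is unavoidable. A third mirror might be as good as SGD on every model, or even as good as both.

Later work has mostly treated a given regularizer or a given signal distribution. Akhtiamov, Ghane and Hassibi (2023) analyze separable regularizers for Gaussian means, and Barzilai and Shamir (2026) study benign overfitting for general norms. In regression, Celentano and Montanari (2022) and Varma and Hassibi (2025) bound the error of the best convex regularizer tuned to a known prior. Such bounds concern one model at a time, so they cannot detect a conflict between two models. Closest to our question, Celentano (2019) shows that non-separable symmetric penalties adapt to the prior. He gives a sufficient condition for an adaptive rule to be realizable in this way, and leaves the design of such penalties open.

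We call a mirror *safe* if it never loses to SGD asymptotically. We construct safe mirrors that improve on SGD whenever any interpolating rule that is symmetric in the coordinates can. We also determine the largest gain that a safe mirror can have on rare features. The lower bound assumes neither separability nor symmetry. It rests on the observation that matching SGD on dense Gaussian means determines how Gaussian vectors project onto the sublevel sets of the mirror.

The construction uses the sorted $\ell_1$ norm with Gaussian quantile weights of Bogdan et al. (2015); see Hu and Lu (2022) for the asymptotics of such norms in regression. It also uses the normal-scores inequality of Chernoff and Savage (1958). Its form is modeled on the shrinkage estimators of James and Stein (1961) and Baranchik (1970). The sorted norm cannot serve as the mirror by itself, because we show that every safe norm asymptotically reproduces SGD.

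Section 2 sets up the problem and the tools. Section 3 states the main results, Section 4 applies them to explicit models, and Section 5 evaluates the resulting formulas. Section 6 concludes.

## 2 Preliminaries

Throughout, $n/d\to\kappa\in(0,1)$ and $R=(1-\kappa)^{-1/2}$. "With high probability" (w.h.p.) means with probability tending to one. We write $\varphi,\Phi,Q$ for the standard normal density, distribution function and tail. On $\mathbb R^d$ we use
$$\langle a,b\rangle=a^Tb/d,\qquad \|a\|=\|a\|_2/\sqrt d,$$
and gradients refer to this inner product.

### 2.1 Stochastic Mirror Descent

A *mirror* is a deterministic sequence of strictly convex, coercive functions $\psi:\mathbb R^d\to\mathbb R$. Given features $X\in\mathbb R^{d\times n}$ and labels $y$, we study
$$w_\psi=\arg\min\{\psi(w):X^Tw=y\}.$$
This is the limit of SMD started at the minimizer of $\psi$. Another deterministic starting point replaces $\psi$ by a Bregman divergence, which is again a mirror. We write $w_{\rm SGD}$ and $w_{\ell_1}$ for interpolants of minimum $\ell_2$ and $\ell_1$ norm.

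### 2.2 Binary Classification for a Gaussian Mixture Model

Half of the samples have label $1$ and law $\mathcal N(\nu+\mu,I)$. The other half have label $-1$ and law $\mathcal N(\nu-\mu,I)$. The vector $\mu$ is arbitrary. The midpoint $\nu\sim\mathcal N(0,\varsigma^2I)$ is independent of $\mu$, with any $\varsigma\ge0$; the case $\varsigma=0$ is the usual symmetric mixture. The generalization error is
$$E(w)=\tfrac12Q\Big(\frac{(\mu+\nu)^Tw}{\|w\|_2}\Big)+\tfrac12Q\Big(\frac{(\mu-\nu)^Tw}{\|w\|_2}\Big).$$
A mirror is **safe** if $E(w_\psi)\le E(w_{\rm SGD})+o_P(1)$ for every sequence of vectors $\mu$. Since the sequence is arbitrary, the bound is uniform in $\mu$ and also holds for random $\mu$.

We rescale by setting
$$\theta=\sqrt n\,\mu,\qquad W=\frac d{\sqrt n}\,w,\qquad \Psi(W)=\psi(w),\qquad S(W)=\frac{\langle\theta,W\rangle}{\|W\|}.$$

**Lemma 1.** *The constraint $X^Tw=y$ is equivalent to $GW=d(1-\langle\theta,W\rangle)e_1$, where $G\in\mathbb R^{n\times d}$ is standard Gaussian and independent of $\theta$. If $Z$ is the first row of $G$, the data are equivalent to $Y=\theta+Z$ and the remaining rows. Every interpolant computed from the data satisfies $\langle Y,W\rangle=1$ and*
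$$E(w)=Q\big(S(W)/\sqrt\kappa\big)+o_P(1).$$

**Proof.** See Appendix.

### 2.3 Convex Gaussian Min-max Theorem (CGMT)

**Theorem 2** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). *Let $K,K'$ be compact, let $\Xi$ be continuous, and let $G,g,h$ be independent and standard Gaussian. Define*
$$\mathrm{PO}=\min_{W\in K}\max_{u\in K'}u^TGW+\Xi(W,u),$$
$$\mathrm{AO}=\min_{W\in K}\max_{u\in K'}\|W\|_2h^Tu-\|u\|_2g^TW+\Xi(W,u).$$
*Then $\mathbb P(\mathrm{PO}<t)\le2\mathbb P(\mathrm{AO}\le t)$ for all $t$. If $K,K'$ are convex and $\Xi$ is convex-concave, then also $\mathbb P(\mathrm{PO}>t)\le2\mathbb P(\mathrm{AO}\ge t)$.*

### 2.4 Three Explicit Models

The first two models are those of Akhtiamov and Hassibi (2023).

- **Model 1.** The entries of $\theta$ are iid $\mathcal N(0,M)$, with $M>0$ fixed. This is their dense model, with the angle between the means scaled so that the error has a nontrivial limit.
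- **Model 2.** Here $\mu=te_1$, and $\nu$ is standard Gaussian except that $\nu_1=0$.
- **Model 3.** The entries of $\theta$ are iid, equal to $\pm A$ with probability $\epsilon/2$ each and to $0$ otherwise, where
$$A=\beta\sqrt{\frac{2\log(1/\epsilon)}{1-\kappa}},\qquad \beta>0.$$
We write $M=\epsilon A^2$ and $\xi=(1-1/\beta)_+$.

In Model 3 we let $d\to\infty$ and then $\epsilon\to0$. The signal is weak in this limit, so we compare advantages over random guessing. We say that $\psi$ has **efficiency** at most $\Lambda$ if, for every $\Lambda'>\Lambda$ and all small enough $\epsilon$, w.h.p.
$$\tfrac12-E(w_\psi)\le\Lambda'\big(\tfrac12-E(w_{\rm SGD})\big).$$
Efficiency at least $\Lambda$, or equal to $\Lambda$, is defined likewise. Since $|S|\le\|\theta\|$ and $M\to0$, Lemma 1 shows that efficiency is the limiting ratio of the two values of $S$.

### 2.5 Some Useful Lemmas

In Lemmas 3–5, $\theta$ is deterministic with $\|\theta\|$ bounded, and $\zeta\in[\frac12,1]$. Call $W$ *feasible* if $GW=d(\zeta-\langle\theta,W\rangle)e_1$, and let $\hat W$ minimize $\Psi$ over the feasible points. For an independent standard Gaussian vector $g$, put
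$$F_{\theta,\zeta}(W)=\langle g,W\rangle-\rho(W),\qquad \rho(W)=\sqrt{\kappa\|W\|^2+(\zeta-\langle\theta,W\rangle)^2}.$$

**Lemma 3.** *On a fixed ball, $F=F_{\theta,\zeta}$ is strongly concave and has bounded Hessian, uniformly in $d$. Let $K$ be a deterministic compact subset of that ball, and fix $\delta>0$.*

*(a) If $\max_KF\le-\delta$ w.h.p., then w.h.p. $K$ has no feasible point.*

*(b) If $K$ is convex and $\max_KF\ge\delta$ w.h.p., then w.h.p. $K$ has a feasible point.*

The next lemma applies to every mirror. By a *level set* we mean a nonempty set $\{W:\Psi(W)\le t,\ \|W\|\le2R\}$ with $t$ deterministic.

**Lemma 4.** *Let $K$ be a level set with $|\max_KF|\le\delta$ w.h.p., where $\delta>0$ is small. Let $W_K$ be the maximizer. Then w.h.p.*
$$\big|\min(\|\hat W\|,2R)-\|W_K\|\big|\le C\sqrt\delta,$$
*and also $|\langle\theta,\hat W-W_K\rangle|\le C\sqrt\delta$ if $\|\hat W\|\le2R$. The constant $C$ does not depend on $\Psi$.*

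To analyze a particular potential, we guess its solution and verify the guess. Let $\Theta$ be a uniformly chosen entry of $\theta$ multiplied by an independent random sign. Put $M=\mathbb E\Theta^2$ and $U=\Theta+s\Gamma$, where $\Gamma\sim\mathcal N(0,1)$ is independent of $\Theta$.

**Lemma 5.** *Let $\zeta=1$, let $s\ge1$ be bounded, and let $\eta$ be odd, nondecreasing and $1$-Lipschitz. Both $s$ and $\eta$ may depend on $d$. Put*
$$p=\mathbb E\eta'(U),\qquad N^2=\mathbb E\eta(U)^2,\qquad D=p+\mathbb E[\Theta\eta(U)].$$
*Suppose that $p$ is bounded away from zero and that*
$$(s^2-1)p^2=\kappa N^2.\tag{1}$$
*Set $\mathbf U=\theta+sg$, $W^\circ=\eta(\mathbf U)/D$ and $v=\mathbf U-(\kappa/p)\eta(\mathbf U)$. Let $\Psi$ be convex, coercive, and Lipschitz on each ball uniformly in $d$. Suppose that:*

- *$\Psi(W^\circ)$ is within $o_P(1)$ of a deterministic number;*
- *$\Psi$ has a subgradient at $W^\circ$ within $o_P(1)$ of $\lambda v$, with $\lambda>0$ bounded away from $0$ and $\infty$.*

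*Then $\|\hat W\|=N/D+o_P(1)$ and $S(\hat W)=\mathbb E[\Theta\eta(U)]/N+o_P(1)$.*

For SGD, take $\eta(x)=x$ and $s^2=(1+\kappa M)/(1-\kappa)$. Its solution $W_0$ then satisfies
$$\|W_0\|=\frac R{\sqrt{1+M}}+o_P(1),\qquad S(W_0)=S_0+o_P(1),\qquad S_0:=\frac M{R\sqrt{1+M}}.\tag{2}$$

Finally, for any symmetric $\Theta$ with finite variance, define the normal-scores map $T(x)=\Phi^{-1}(\mathbb P(U\le x))$. It is odd, and $T(U)\sim\mathcal N(0,1)$. Put
$$\sigma^2=\mathbb EU^2,\qquad u=\mathbb E[UT(U)],\qquad \omega=1/\mathbb ET'(U),\qquad \Delta=\sigma^2-u^2.$$
Let $\operatorname{dist}(V)$ be the $2$-Wasserstein distance from the law of $V$ to the set of centered Gaussian laws, including the point mass at $0$.

**Lemma 6.**

*(a) $0<T'\le1/s$ and $s\le\omega\le u\le\sigma$.*

*(b) $\Delta=\operatorname{dist}(U)^2$. If $M$ and $s\ge1$ are bounded and $\Delta\to0$, then $\operatorname{dist}(\Theta)\to0$.*

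*(c) If $M$ is bounded, $s\to s_0>0$ and $\Theta\to\mathcal N(0,a)$ in law, with $a\ge0$, then $\omega,u\to\sqrt{a+s_0^2}$.*

*(d) Let $\Theta=\pm A$ with probability $\epsilon/2$ each and $\Theta=0$ otherwise. If $\epsilon\to0$, $s\to R$ and $A\sim\beta R\sqrt{2\log(1/\epsilon)}$, then*
$$\mathbb E\big(U-sT(U)-\xi\Theta\big)^2=o(M).$$

Part (a) is classical; see Bakry and Ledoux (1996) for the Lipschitz bound and Gastwirth and Wolff (1968) for $\omega\le u\le\sigma$. Lemmas 3–6 are proved in the Appendix.

## 3 Main Results

We start with the lower bound.

**Theorem 7.** *Let $\psi$ be any mirror such that $E(w_\psi)\le E(w_{\rm SGD})+o_P(1)$ on Model 1 for every $M>0$. Then its efficiency on Model 3 is at most*
$$\Lambda^*(\beta)=1+\Big(\frac1\kappa-1\Big)\Big(1-\frac1\beta\Big)_+.$$

**Proof.** See Appendix.

Thus such a mirror has no first-order advantage over SGD when the nonzero entries of $\mu$ have magnitude below $\sqrt{2\log(1/\epsilon)/(n(1-\kappa))}$. Section 4.3 shows that $\ell_1$-SMD does have an advantage there.

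The bound is sharp, even among mirrors that match SGD on all models. Let $\gamma_i=Q^{-1}(i/(2d))$, and let $|w|_{(1)}\ge\dots\ge|w|_{(d)}$ be the sorted magnitudes of the entries of $w$. Define
$$\psi_f(w)=\frac dn\|w\|_2^2+f\Big(\frac1{\sqrt n}\sum_{i=1}^d\gamma_i|w|_{(i)}\Big).$$

**Theorem 8.** *Let $f$ be convex and continuously differentiable on $[0,\infty)$, with*
$$f'(x)>0\quad\text{and}\quad(1-x^2)f'(x)\le4x^3\qquad\text{for all }x>0.\tag{3}$$

*(a) The mirror $\psi_f$ is safe.*

*(b) For all $B,\delta>0$ there is $\delta'>0$ such that $\|\mu\|_2\le B$ and $\operatorname{dist}(\Theta)\ge\delta$ imply $E(w_{\psi_f})\le E(w_{\rm SGD})-\delta'$ w.h.p.*

*(c) The efficiency of $\psi_f$ on Model 3 equals*
$$1+\Big(\frac1{p_f}-1\Big)\Big(1-\frac1\beta\Big)_+,\qquad p_f=\frac{2R+\kappa f'(R)}{2R+f'(R)}.$$

**Proof.** See Appendix.

The simplest choice is $f(x)=x^4$. Condition (3) also holds for $f(x)=x^4+x^m$ with $m\ge8$ even, because $m(1-x^2)x^{m-6}\le m/(m/2-2)\le4$. Since $R>1$, we have $p_f\to\kappa$ as $m\to\infty$. Hence **the supremum of the efficiency over all safe mirrors is exactly $\Lambda^*(\beta)$**, and one family of mirrors approaches it for all $\beta$ at once.

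If a differentiable potential is required, $\psi_f$ can be mollified. The proofs are unaffected when $\Psi$ is replaced by a larger convex function that is uniformly within $o(1)$ of it on each ball.

The next theorem shows that three features of Theorem 8 are necessary: the Gaussian exception, the lack of homogeneity, and the constant $4$.

**Theorem 9.**

*(a) Suppose $\|\mu\|_2$ is bounded and $\operatorname{dist}(\Theta)\to0$. Then every interpolating rule that commutes with signed permutations of the coordinates has error at least $E(w_{\rm SGD})-o_P(1)$.*

*(b) Suppose $\psi$ is a power of a norm, $w_\psi$ is almost surely unique, and $\psi$ is safe. Then $\|w_\psi-w_{\rm SGD}\|_2=o_P(1)$ whenever $\|\mu\|_2$ is bounded.*

*(c) For $f(x)=cx^4$ with $c>0$, the mirror $\psi_f$ is safe if and only if $c\le1$.*

**Proof.** See Appendix.

## 4 Specific Results

### 4.1 Model 1

**Lemma 10.** *On Model 1, no interpolating rule improves on SGD by more than $o_P(1)$. A rule matches SGD if and only if $\|W\|\to R/\sqrt{1+M}$ in probability.*

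**Proof.** Given the data, $\theta$ has law $\mathcal N(\frac M{1+M}Y,\frac M{1+M}I)$. Since $\langle Y,W\rangle=1$, the conditional law of $S(W)$ is
$$\mathcal N\Big(\frac M{(1+M)\|W\|},\ \frac M{(1+M)d}\Big).\tag{4}$$
SGD minimizes $\|W\|$, so both claims follow from (2). ∎

### 4.2 Model 2

Let $\alpha=Q^{-1}(\kappa/2)$ and $\chi=\mathbb E\big[(|\Gamma|-\alpha)^2\,\big|\,|\Gamma|>\alpha\big]$.

**Proposition 11.** *On Model 2, put $M=\kappa t^2$. The errors of SGD and of $\psi_f$ with $f(x)=x^4$ converge in probability to*
$$Q\Big(t^2\sqrt{\frac{1-\kappa}{t^2+p^2/\kappa}}\Big).$$
*Here $p=1$ for SGD. For $\psi_f$, $p$ is the unique root in $(\kappa,1)$ of*
$$(1-\kappa)(1-p)(p+M)^2=2(p-\kappa)(p^2+\kappa M).$$
*The error of $\ell_1$-SMD converges to $Q\big(t^2\sqrt{(1-\chi)/(t^2+\chi)}\big)$.*

**Proof.** See Appendix.

### 4.3 Model 3

**Proposition 12.** *For every $\beta>0$, the efficiency of $\ell_1$-SMD equals*
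$$\Lambda_1=\sqrt{\frac{1-\chi}{\kappa(1-\kappa)\chi}}>1.$$
*Moreover, $\Lambda_1\to\infty$ as $\kappa\to0$.*

**Proof.** See Appendix.

**Corollary 13.** *For every $\kappa\in(0,1)$, no mirror is asymptotically as good as both SGD and $\ell_1$-SMD on all models.*

**Proof.** Take $\beta=1$ and a small fixed $\epsilon$, and compare Theorem 7 with Proposition 12. ∎

The obstruction comes from using a single convex potential. A learner who holds out $\sqrt n$ samples to choose between the two algorithms matches both on Models 1 and 3.

## 5 Numerical evaluations

The tables below evaluate the formulas above; they are not simulations. The first gives the limiting errors on Model 2 with $t=2$, at the two ratios used by Akhtiamov and Hassibi (2023). The SGD and $\ell_1$ columns are close to the values they report.

| $\kappa$ | SGD | Safe mirror, $f(x)=x^4$ | $\ell_1$-SMD |
|---|---|---|---|
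| 0.10 | 0.155 | 0.081 | 0.055 |
| 0.05 | 0.213 | 0.097 | 0.048 |

The safe mirror roughly halves the error of SGD here, and it loses nothing on Model 1. The second table gives efficiencies on Model 3 for $\kappa=0.1$.

| $\beta$ | $\le1$ | 1.5 | 2 | 4 |
|---|---|---|---|---|
| Supremum over safe mirrors | 1 | 4 | 5.5 | 7.75 |
| $\ell_1$-SMD | 4.94 | 4.94 | 4.94 | 4.94 |

## 6 Conclusion

On isotropic Gaussian mixtures, a change of mirror improves on SGD uniformly, but no mirror removes the trade-off between SGD and $\ell_1$-SMD. We found the exact cost of matching SGD in the limit of rare features, where the signal is weak. The best error of a safe mirror at a fixed signal strength remains open, as does the case of general covariances.

## References

- D. Akhtiamov and B. Hassibi. The generalization error of stochastic mirror descent on over-parametrized linear models. arXiv:2302.09433, 2023.
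- D. Akhtiamov, R. Ghane and B. Hassibi. Regularized linear regression for binary classification. arXiv:2311.02270, 2023.
- N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. *ICLR*, 2019.
- D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- A. Baranchik. A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.*, 1970.
- D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
- M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.
- M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences. arXiv:1906.10319, 2019.
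- M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
- H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.*, 1958.
- J. Gastwirth and S. Wolff. An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.*, 1968.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- H. Hu and Y. M. Lu. SLOPE for sparse linear regression: asymptotics and optimal regularization. *IEEE Trans. Inf. Theory*, 2022.
- W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.
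- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- K. N. Varma and B. Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187, 2025.

## Appendix A. Technical proofs

We write $\approx$ for equality up to $o_P(1)$ as $d\to\infty$. For vectors the error is measured in $\|\cdot\|$.

### Proof of Lemma 1

Multiply $X$ on the right by an orthogonal matrix whose first two columns are $y/\sqrt n$ and $\mathbf 1/\sqrt n$. The resulting columns are $\theta+Z$, $\sqrt n\nu+Z'$, and $n-2$ standard Gaussian vectors, with all noise vectors independent. Interpolation says that $w$ has Euclidean inner product $\sqrt n$ with the first column and $0$ with the others. Dividing the second column by $\sqrt{1+n\varsigma^2}$ gives the stated form.

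Given $\mu$ and the data, $\nu$ is Gaussian with covariance at most $I/n$. Its mean is parallel to the second column, hence orthogonal to $w$. Thus $\nu^Tw/\|w\|_2\approx0$. Finally, $\mu^Tw/\|w\|_2=\sqrt{d/n}\,S(W)$. ∎

### Proof of Lemma 3

We have $\min\rho^2=\kappa\zeta^2/(\kappa+\|\theta\|^2)$. Along a unit-speed line, $\rho^2=a(r-r_0)^2+m^2$, where $\kappa\le a\le\kappa+\|\theta\|^2$ and $m\ge\min\rho$. So $\rho''=am^2/\rho^3$ is bounded above and away from zero on a fixed ball.

Apply Theorem 2 with $K'$ the Euclidean unit ball and $\Xi=-d(\zeta-\langle\theta,W\rangle)u_1$. Then $\mathrm{PO}\ge0$, with equality exactly when $K$ has a feasible point. Also
$$\frac{\mathrm{AO}}d=\min_{W\in K}\Big(\Big\|\frac{\|W\|h}{\sqrt d}-(\zeta-\langle\theta,W\rangle)e_1\Big\|_2-\langle g,W\rangle\Big)_+=\big(-\max_KF+o_P(1)\big)_+.$$
Letting $t\downarrow0$ in Theorem 2 gives $\mathbb P(\mathrm{PO}=0)\le2\mathbb P(\mathrm{AO}=0)$. For convex $K$ it also gives $\mathbb P(\mathrm{PO}>0)\le2\mathbb P(\mathrm{AO}>0)$. These prove (a) and (b). ∎

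### Proof of Lemma 4

By strong concavity, $W_K$ is a Lipschitz function of $g$ in the norm $\|\cdot\|$. So is the maximum of $F$ over any level set. Gaussian concentration shows that these maxima, $\|W_K\|$ and $\langle\theta,W_K\rangle$ are within $o_P(1)$ of their means. Denote the last two means by $r$ and $m$.

The maximum of $F$ over a level set is concave and upper semicontinuous in the level $t$. It is therefore continuous in $t$, and so is its mean. The smallest level set is a single point, where the mean is negative. The largest is the whole ball, where the point $2Rg/\|g\|$ shows that the mean is at least $2R-\sqrt{4\kappa R^2+1}-o(1)$. This is bounded away from zero.

Hence there is a level set $K'\supset K$ with $\mathbb E\max_{K'}F=2\delta$. By Lemma 3(b), w.h.p. it contains a feasible point.

By strong concavity, w.h.p. all points of $K'$ with $F\ge-\delta$ lie within $O(\sqrt\delta)$ of one another, and $W_K$ is one of them. Apply Lemma 3(a) to the subset of $K'$ on which
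$$\big|\|W\|-r\big|+|\langle\theta,W\rangle-m|\ge C\sqrt\delta.$$
For $C$ large, w.h.p. this subset has no feasible point.

If $\|\hat W\|\le2R$, then $\hat W\in K'$ and both claims follow. Otherwise the segment from $\hat W$ to a feasible point of $K'$ contains a feasible point of $K'$ with norm $2R$, which gives the first claim. ∎

### Proof of Lemma 5

By the Gaussian Poincaré inequality, the inner products among $\theta$, $g$ and $\eta(\mathbf U)$ have variance $O(1/d)$. Since $\eta$ is odd, their means are the corresponding scalar expectations. Stein's identity and (1) give
$$1-\langle\theta,W^\circ\rangle\approx\frac pD,\qquad \|W^\circ\|\approx\frac ND,\qquad \langle g,W^\circ\rangle\approx\rho(W^\circ)\approx\frac{sp}D.$$
The gradient of $F$ is
$$\nabla F(W)=g+\frac{(1-\langle\theta,W\rangle)\theta-\kappa W}{\rho(W)}.\tag{5}$$
Thus $F(W^\circ)\approx0$ and $\nabla F(W^\circ)\approx v/s$. Since $\langle g,v\rangle\approx s(1-\kappa)$, the norm of $v$ is bounded away from zero.

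Let $\Psi^\circ\approx\Psi(W^\circ)$ be deterministic, fix $\delta>0$, and put
$$K=\{W:\Psi(W)\le\Psi^\circ+\delta,\ \|W\|\le2N/D\}.$$
For small fixed $\delta'>0$, w.h.p. the point $W^\circ+\delta'v$ lies in $K$ and $F$ exceeds a positive constant there. By Lemma 3(b), w.h.p. $K$ has a feasible point.

On $K$, the subgradient inequality gives $\lambda\langle v,W-W^\circ\rangle\le\delta+o_P(1)$. Strong concavity then yields
$$F(W)\le\frac\delta{\lambda s}-c_0\|W-W^\circ\|^2+o_P(1)$$
for a constant $c_0>0$. By Lemma 3(a), w.h.p. every feasible point of $K$ has $\|W\|$ and $\langle\theta,W\rangle$ within $O(\sqrt\delta)$ of $N/D$ and $1-p/D$, respectively. For small $\delta$ none has norm $2N/D$, so the segment argument of Lemma 4 shows that $\hat W\in K$. Now let $\delta\to0$. ∎

### Proof of Lemma 6

(a) The function $I=\varphi\circ\Phi^{-1}$ is concave. The density of $U$ therefore satisfies
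$$\varphi(T(x))T'(x)=\frac1s\,\mathbb EI\Big(\Phi\Big(\frac{x-\Theta}s\Big)\Big)\le\frac{\varphi(T(x))}s.$$
Hence $0<T'\le1/s$ and $\omega\ge s$. Gaussian integration by parts and Jensen's inequality give
$$u=\mathbb E[\Gamma T^{-1}(\Gamma)]=\mathbb E[1/T'(U)]\ge\omega.$$
Cauchy–Schwarz gives $u\le\sigma$.

(b) The monotone coupling is optimal on the line, so $\operatorname{dist}(U)^2=\min_{r\ge0}\mathbb E(U-rT(U))^2=\Delta$.

Suppose $\Delta\to0$, and pass to a subsequence on which $M\to M_0$ and $s\to s_0$. Then $U\to\mathcal N(0,M_0+s_0^2)$ in law. Dividing characteristic functions shows that $\Theta\to\mathcal N(0,M_0)$ in law. The second moments also converge, so the convergence holds in Wasserstein distance.

(c) The maps $T$ converge locally uniformly to $x\mapsto x/\sqrt{a+s_0^2}$. Since $T(U)$ is standard normal, Hölder's inequality bounds $UT(U)$ and $\Gamma T(U)$ in $L^{4/3}$. We may therefore pass to the limit in $u=\mathbb E[UT(U)]$ and in $s/\omega=\mathbb E[\Gamma T(U)]$.

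(d) By (a), $H(x)=x-sT(x)$ is odd, nondecreasing and $1$-Lipschitz. The probability $Q(T(A))=\mathbb P(U>A)$ is within constant factors of $\max(Q(A/s),\epsilon)$. Hence
$$T(A)\sim\min\big(A/s,\sqrt{2\log(1/\epsilon)}\big),$$
and $H(A)/A\to\xi$. By the Lipschitz property, the event $\Theta\ne0$ contributes $o(\epsilon A^2)+O(\epsilon)=o(M)$.

For the event $\Theta=0$, let $z\ge0$. Then $0\le T(sz)\le z$ and $Q(T(sz))\le Q(z)+\epsilon$. Since $\varphi/Q\ge1/2$ on $[0,\infty)$,
$$z-T(sz)\le2\log\big(1+\epsilon/Q(z)\big).$$
Substituting $r=Q(z)$ gives
$$\mathbb EH(s\Gamma)^2\le8s^2\int_0^\infty\log^2(1+\epsilon/r)\,dr=O(\epsilon)=o(M).\qquad∎$$

### Proof of Theorem 7

Fix a small $\epsilon$ and let $\theta$ follow Model 3. All constants below are independent of $\psi$. It suffices to prove the bound along a further subsequence of any given subsequence of dimensions.

**Step 1: the level set selected by Model 3.** The continuity argument in Lemma 4 gives a deterministic level set $K$ with $\mathbb E\max_KF_{\theta,1}=0$. Here the expectation is over both $\theta$ and $g$. Let $W_K$ be the maximizer.

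Resampling $\theta_i$ lowers the maximum by at most $2A|(W_K)_i|/d$. The squares of these bounds sum to $O(A^2/d)$. The Efron–Stein inequality and Gaussian concentration therefore give $\max_KF_{\theta,1}\approx0$.

**Step 2: Model 1, or its zero-signal limit, selects the same set.** Put $\phi(\zeta)=\mathbb E\max_KF_{0,\zeta}$. On $[\frac12,1]$ this function is $1$-Lipschitz and decreases at a rate bounded away from zero.

On $K$ we have $|F_{\theta,1}-F_{0,1}|\le|\langle\theta,W\rangle|\le2R\|\theta\|$, so $\phi(1)\ge-2R\sqrt M$. The maximizer of $F_{0,1}$ is independent of $\theta$, so its inner product with $\theta$ tends to zero in $L^2$. Evaluating $F_{\theta,1}$ at that point gives $\limsup_d\phi(1)\le0$.

Along a subsequence, there is therefore a constant $\zeta\in[1-C\sqrt M,1]$ with $\phi(\zeta)\to0$.

**Step 3: projections of Gaussian vectors onto $K$.** Let $P_K$ be the Euclidean projection onto $K$. We claim that
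$$\sup_{\zeta R\le\lambda\le2R/\kappa}\|P_K(\lambda g)-\zeta Rg\|\approx0.\tag{6}$$

Fix a small $\delta>0$ and put $\zeta'=\zeta-\delta<1$. In Model 1 with variance $\zeta'^{-2}-1$, the vector $\zeta'Y$ is standard Gaussian. Interpolation in that model is therefore the feasibility problem with parameters $(0,\zeta')$. By the hypothesis and Lemma 10, the norm of its solution tends to $\zeta'R$.

Let $V$ maximize $F_{0,\zeta'}$ on $K$. Then $|F_{0,\zeta'}(V)|\le2\delta$ w.h.p., so Lemma 4 gives $\|V\|=\zeta R+O(\sqrt\delta)$. Since $\kappa R^2+1=R^2$, both $\rho(V)$ and $\langle g,V\rangle$ also equal $\zeta R+O(\sqrt\delta)$. Consequently, w.h.p.
$$\|V-\zeta Rg\|=O(\delta^{1/4}).$$

By optimality, $V'=g-\kappa V/\rho(V)$ is an outer normal to $K$ at $V$. Thus $P_K(V+rV')=V$ for all $r\ge0$. Moreover, $V'=(1-\kappa)g+O(\delta^{1/4})$. Take $r=(\lambda-\zeta R)/(1-\kappa)$. Since $P_K$ is $1$-Lipschitz, the left side of (6) is $O(\delta^{1/4})$ w.h.p. As $\delta$ is arbitrary, (6) follows.

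The functions $F_{\theta,1}$ and $F_{0,\zeta'}$ differ by $O(\sqrt M+\delta)$ on $K$. Taking $\delta\le\sqrt M$ and using strong concavity gives $\|W_K-V\|=O(M^{1/4})$. Hence, w.h.p.,
$$\|W_K\|=R+O(M^{1/4}),\qquad \rho_K=R+O(M^{1/4}),\tag{7}$$
where $\rho_K$ is the value of $\rho(W_K)$ for the parameters $(\theta,1)$.

**Step 4: transport to a Gaussian vector.** In this step $o(\cdot)$ refers to $\epsilon\to0$, and each estimate holds w.h.p. as $d\to\infty$. By (5), optimality of $W_K$ says that
$$W_K=P_K(z),\qquad z=\frac{\rho_Kg+(1-\langle\theta,W_K\rangle)\theta}\kappa.$$

Let $T$ be the normal-scores map for the law of $\theta_1$ and $s=R$, and put $\mathbf T=T(\theta+Rg)$. This vector is exactly standard Gaussian. Since $K$ is deterministic, (6) holds with $\mathbf T$ in place of $g$.

By Lemma 6(d) and the law of large numbers,
$$Rg=R\mathbf T-(1-\xi)\theta+o(\sqrt M).$$
Together with (7) and $\langle\theta,g\rangle\approx0$, this gives
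$$z=\frac{\rho_K}\kappa\mathbf T+\frac\xi\kappa\theta+o(\sqrt M),\qquad \langle\theta,R\mathbf T\rangle=(1-\xi)M+o(M).$$
For small $\epsilon$, the number $\rho_K/\kappa$ lies in the range covered by (6). Since $P_K$ is $1$-Lipschitz,
$$\|W_K-\zeta R\mathbf T\|\le\big(\xi/\kappa+o(1)\big)\sqrt M.$$
Cauchy–Schwarz now yields
$$\langle\theta,W_K\rangle\le\big(1-\xi+\xi/\kappa+o(1)\big)M=\big(\Lambda^*(\beta)+o(1)\big)M.$$

By Step 1, Lemma 4 applies conditionally on $\theta$ with arbitrarily small $\delta$. By (7), $\|W_K\|$ is bounded away from $2R$. Hence
$$S(\hat W)\approx S(W_K)\le\big(\Lambda^*(\beta)+o(1)\big)M/R.$$
Comparison with (2) finishes the proof. ∎

### Proof of Theorem 8

In the rescaled variables,
$$\Psi(W)=\|W\|^2+f(J(W)),\qquad J(W)=\frac1d\sum_i\gamma_i|W|_{(i)}.$$
The function $J$ is the maximum of $\langle\tilde\gamma,W\rangle$ over the signed permutations $\tilde\gamma$ of $\gamma$. It is therefore convex, and $J(W)\le\|W\|$ because $\|\gamma\|\le1$. In Steps 1–3 we assume that $\|\theta\|$ is bounded.

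**Step 1: a fixed point.** For $s\ge R$ and $b\in[0,1]$, let $\eta(z)=z-bT(z)$. By Lemma 6(a), $\eta$ is odd, nondecreasing and $1$-Lipschitz, and
$$p=1-b/\omega\ge1-1/R,\qquad j:=\mathbb E[T(U)\eta(U)]=u-b\in[R-1,N].$$
Put $x=j/D$ and $r=N/D\ge x$. We seek $(s,b)$ satisfying (1) and
$$b=\frac{f'(x)}{2r^2+xf'(x)}.\tag{8}$$
All these quantities are continuous in $(s,b)$. We check signs on the boundary of a rectangle.

- By (3) and $r\ge x$, the right side of (8) lies in $(0,\,2x/(1+x^2)]\subset(0,1]$. It thus exceeds $b$ at $b=0$ and is at most $b$ at $b=1$.
- We have $N\ge\mathbb E[\Gamma\eta(U)]=sp$, so $(s^2-1)p^2\le\kappa N^2$ at $s=R$.
- We have $p\ge1-1/s$ and $N^2\le M+s^2$, so the reverse inequality holds when $s$ is a large constant.

The Poincaré–Miranda theorem gives a solution. At this solution $s,p,N,D,x,b$ are bounded away from $0$ and $\infty$, and
$$b\le\frac{2x}{1+x^2}.\tag{9}$$

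**Step 2: the hypotheses of Lemma 5.** Stein's identity and (1) give
$$D=\mathbb E[U\eta(U)]-(s^2-1)p=(1-\kappa/p)N^2+bj.$$
Thus $1-bx=(1-\kappa/p)Dr^2$, and (8) becomes
$$2b=(1-\kappa/p)Df'(x).\tag{10}$$

Let $\tilde\gamma$ be the signed permutation of $\gamma$ with the same signs and order of magnitudes as $\mathbf U$. It is a subgradient of $J$ at $W^\circ$.

The variables $|T(\mathbf U_i)|$ are independent, and the average of their laws is the law of $|\Gamma|$. Their empirical distribution function therefore converges in probability to that of $|\Gamma|$. Their empirical second moment converges to $1$ by the Poincaré inequality. So their empirical law converges in $2$-Wasserstein distance to the law of $|\Gamma|$, as does that of the $\gamma_i$. Sorting is the optimal coupling, so $\tilde\gamma\approx T(\mathbf U)$.

It follows that $J(W^\circ)\approx x$ and $\Psi(W^\circ)\approx r^2+f(x)$. By (10), $\Psi$ has the subgradient
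$$2W^\circ+f'(J(W^\circ))\tilde\gamma\approx\frac{f'(x)}b\big((1-\kappa/p)\eta(\mathbf U)+bT(\mathbf U)\big)=\frac{f'(x)}b\,v.$$
Lemma 5 now gives $S(\hat W)\approx S_f:=\mathbb E[\Theta\eta(U)]/N$.

**Step 3: comparison with SGD.** Put
$$H=U-\omega T(U),\qquad q=\frac b{\omega-b},\qquad a=\omega^2-s^2\ge0.$$
Then $\eta(U)=p(U+qH)$, and $\mathbb E[\Gamma H]=0$ by Stein's identity. Define
$$h=\mathbb E[\Theta H]=\mathbb E[UH]=\sigma^2-\omega u,\qquad k=\mathbb EH^2=\Delta+(u-\omega)^2.$$
We have $h-k=\omega(u-\omega)\ge0$ and $h^2\le Mk$, so $\Delta\le k\le h\le M$. Expanding gives $\sigma^2k-h^2=\omega^2\Delta$. Therefore
$$Mk-h^2=\omega^2\Delta-s^2k\le ah.$$

Let $L=1+M+2qh+q^2k$. Equation (1) gives $(1-\kappa)N^2=p^2L$, so $S_f^2=(1-\kappa)(M+qh)^2/L$. Consequently,
$$\frac{(1+M)L}{1-\kappa}\,(S_f^2-S_0^2)=2Mqh+q^2h^2-Mq^2(Mk-h^2)\ \ge\ Mq^2h\Big(\frac2q-a\Big).\tag{11}$$

It remains to bound $2/q-a$ from below. We have $\mathbb E[U\eta(U)]=\sigma^2-bu\ge uj\ge\omega j$ and $p\le j/\omega$. Hence
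$$D\ge\omega j-\frac{(s^2-1)j}\omega=\frac{j(1+a)}\omega,\qquad\text{that is,}\qquad x\le\frac\omega{1+a}.$$
Since $2/q=2\omega/b-2$, there are two cases.

- If $\omega\le1+a$, then (9) and the monotonicity of $2x/(1+x^2)$ on $[0,1]$ give $2\omega/b\ge1+a+\omega^2/(1+a)$. Thus $2/q-a\ge(s^2-1)/(1+a)$.
- If $\omega>1+a$, then $2\omega/b\ge2\omega\ge1+a+s$. Thus $2/q-a\ge s-1$.

As $s\ge R>1$, (11) gives $S_f^2-S_0^2\ge c_0M\Delta$ for a constant $c_0>0$. Both $S_f$ and $S_0$ are nonnegative, and their sum is at most $(2+q)M$. Hence
$$S_f-S_0\ge c_1\Delta,$$
where $c_1>0$ depends only on $\kappa$, $f$ and the bound on $\|\theta\|$. If $M=0$, both sides vanish. Lemmas 1 and 6(b) now give part (b), and also part (a) for bounded $\|\theta\|$.

**Step 4: unbounded signals.** Suppose $\|\theta\|\to\infty$. Let $P$ project onto the kernel of the last $n-1$ rows of $G$, which is a uniformly random subspace independent of $Y$. Then $\|W_0\|=1/\|PY\|\approx0$. By optimality,
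$$\|\hat W\|^2\le\|W_0\|^2+f(\|W_0\|)-f(0)\approx0.$$
Thus $S(\hat W)\ge1/\|\hat W\|-\|Z\|\to\infty$ in probability, and the error tends to zero. Passing to subsequences completes part (a).

**Step 5: Model 3.** Condition on $\theta$, whose fraction of nonzero entries tends to $\epsilon$, and then let $\epsilon\to0$. Since $k\le h\le M\to0$, we have $N^2/p^2=s^2+o(1)$. Equation (1) gives $s\to R$, and hence $\omega,u\to R$. Therefore
$$b=(1-p)R+o(1),\qquad N=pR+o(1),\qquad D=p+o(1),\qquad x\to R.$$
Equation (10) becomes $2R(1-p)=(p-\kappa)f'(R)+o(1)$, so $p\to p_f$. By Lemma 6(d),
$$\mathbb E[\Theta\eta(U)]=\big(p_f+(1-p_f)\xi+o(1)\big)M.$$
Dividing by $N$ and comparing with (2) proves part (c). ∎

### Proof of Theorem 9

(a) Pass to a subsequence with $\|\theta\|^2\to M$. If $M=0$, every rule has $S\approx0$. Otherwise draw $\theta'\sim\mathcal N(0,MI)$, and let $\theta''$ be the signed permutation of $\theta$ closest to $\theta'$. The hypothesis implies $\mathbb E\|\theta'-\theta''\|^2\to0$.

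Let $\mathbb P'$ and $\mathbb P''$ be the joint laws of $\theta'$ and the data when the data are generated from $\theta'$ and from $\theta''$, respectively. By Lemma 1,
$$\mathrm{KL}(\mathbb P''\,\|\,\mathbb P')=\tfrac d2\,\mathbb E\|\theta'-\theta''\|^2=o(d).$$
Let $\mathcal A$ be the event $S(W)>S(W_0)+\delta$, with $S$ computed from $\theta'$. By (4), $\mathbb P'(\mathcal A)\le2e^{-\delta^2d/8}$. The data processing inequality gives
$$\mathbb P''(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P''\,\|\,\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal A))}\to0.$$
Computing $S$ from $\theta''$ instead changes it by $o_P(1)$. By equivariance, $S(W)-S(W_0)$ has the same law under $\theta''$ as under $\theta$. This proves (a).

(b) Fix $\lambda>1$. Write $Z=\sqrt{1-\lambda^{-2}}\,Z_1+Z_2/\lambda$, with $Z_1,Z_2$ independent and standard Gaussian. The signal $\theta'=\lambda(\theta+\sqrt{1-\lambda^{-2}}\,Z_1)$ with noise $Z_2$ produces the observation $\lambda Y$. By homogeneity, the two solutions for these data are $\hat W/\lambda$ and $W_0/\lambda$.

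Their values of $S$ lie within $\|Z_2\|\approx1$ of $\lambda/\|\hat W\|$ and $\lambda/\|W_0\|$. The signal $\theta'$ is bounded w.h.p., so safety gives
$$\frac1{\|\hat W\|}\ge\frac1{\|W_0\|}-\frac2\lambda-o_P(1).$$
Since $\lambda$ is arbitrary, $\|\hat W-W_0\|^2=\|\hat W\|^2-\|W_0\|^2\approx0$.

(c) For $c\le1$, apply Theorem 8. Let $c>1$ and take $M$ large. Choose $\theta_1=\sqrt d$, and let the empirical law of the other entries converge to $\mathcal N(0,M-1)$ in $2$-Wasserstein distance.

The right side of (8) is at most $\sqrt{c/2}$. Step 1 of the preceding proof therefore works with $b\in[0,\sqrt c]$ and $s\ge2\sqrt c$. The required sign at $s=2\sqrt c$ now follows from $N\ge\sqrt M-\sqrt c$. Step 2 and the identity in (11) are unchanged.

Let $d\to\infty$ along a subsequence on which $(s,b)$ converges. By Lemma 6(c), in the limit $u=\omega=\sqrt{M-1+s^2}$ and $h=k=\Delta=1$. By (11), $S_f-S_0$ has the sign of
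$$2M-q(M^2-M-1).$$
We also have $j^2=N^2-1$ and $D=p(1+M+q)$, and (10) gives
$$q=b/j=2c(1-\kappa/p)j^2/D^2.$$
As $M\to\infty$, we have $p\to1$, $q\to0$ and $(1-\kappa)N^2\sim M$. Hence $qM\to2c>2$, and $S_f<S_0$ for large $M$. ∎

### Proof of Propositions 11 and 12

We first show that
$$1-\chi>\kappa(1-\kappa).\tag{12}$$
Direct integration gives $1-\chi=\alpha\big(\varphi(\alpha)-\alpha Q(\alpha)\big)/Q(\alpha)$. The function $\varphi(z)-zQ(z)-4\varphi(0)Q(z)^2$ vanishes at $0$ and at $\infty$. Its derivative $Q(z)(8\varphi(0)\varphi(z)-1)$ is first positive and then negative, so the function is positive on $(0,\infty)$. Thus $1-\chi>2\varphi(0)\alpha\kappa\ge(1-\kappa)\kappa$.

**The $\ell_1$ potential.** In both models $\Theta\to0$ in law, and $M$ tends to a limit $M_0$. In Model 2, $M_0=\kappa t^2$. In Model 3, $M_0=0$, with $\epsilon\to0$ after $d\to\infty$.

For each $s$, let $\eta$ be soft thresholding at the level $\alpha_s$ defined by $\mathbb P(|U|>\alpha_s)=\kappa$. Then $p=\kappa$, and $v/\alpha_s$ is a subgradient of $\|W\|_1/d$ at $W^\circ$. The value $\|W^\circ\|_1/d$ concentrates by the Poincaré inequality.

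Locally uniformly in $s$, we have $\alpha_s\to s\alpha$. Since $U-\eta(U)$ is bounded, we also have $N^2\to M_0+s^2\kappa\chi$. Equation (1) reads $\kappa(s^2-1)=N^2$. As $\chi<1$, the intermediate value theorem gives a root with
$$N^2\to\frac{M_0+\kappa\chi}{1-\chi}.$$
In both models, $|\mathbb E[\Theta\eta(U)]-M|\le\alpha_s\mathbb E|\Theta|=o(M)$. Lemma 5 gives the limiting value $S=(1+o(1))M/N$, and both $\ell_1$ formulas follow. By (12), $\Lambda_1^2>1/\chi>1$. Finally, $\chi\to0$ as $\kappa\to0$.

**The other potentials on Model 2.** The SGD formula is (2). For $f(x)=x^4$, pass to a subsequence on which the fixed point $(s,b)$ converges. By Lemma 6(c), in the limit $u=\omega=s$ and $h=k=M$. Hence
$$b=s(1-p),\qquad j=sp,\qquad D=p+M,\qquad N^2=\frac{p^2+M}{1-\kappa},\qquad j^2=N^2-M.$$
Now $S_f=M/N$ gives the stated error, and (10) gives the equation for $p$. Its root in $(\kappa,1)$ is unique, because $(p-\kappa)/(1-p)$ and $(p^2+\kappa M)/(p+M)^2$ both increase on that interval.

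**The condition $\nu_1=0$ in Model 2.** This condition only lowers the variance of the entry $G_{21}$. In Lemma 1 it moves the conditional mean of $\nu$ by $O_P(n^{-1/2})$ in Euclidean norm, which does not affect the conclusion. In Lemma 5, remove the second row from $G$, condition on it, and include its constraint in $K$. That row is centered and independent of $g$, so $W^\circ+\delta'v$ is within $o_P(1)$ of the corresponding hyperplane. The rest of the proof is unchanged. ∎
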